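# Exact semidefinite relaxation for the polynomial ODE estimation problem

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Introducing the relaxation. 3 The ODE estimation problem. 4 The relaxation in large samples. 5 The relaxation for long records. 6 Appendix.

## Abstract

The simultaneous method estimates the state and parameters of an ordinary differential equation (ODE) by minimizing a sum of squares subject to the discretized equation, here the trapezoidal rule. This problem is nonconvex. Osborne observed that its Lagrange multipliers are small in large samples, and used this to explain the fast local convergence of the Bock iteration. It is shown here that the multipliers also control whether the problem can be solved globally by a convex relaxation. The vector field is assumed polynomial, the unknowns are confined to a compact semialgebraic set with the true solution in its interior, and this solution is globally and infinitesimally identifiable. The errors are independent and centred, with bounded fourth moments. Then, given $n$ observations on a fixed interval, a sparse moment relaxation of fixed order returns the global least squares estimate exactly with probability $1-O(n^{-2})$. This is a semidefinite program of size $O(n)$. Partial observation and any noise level are allowed. The order can also be kept fixed as the length $T$ of the record grows. A sample of size $e^{o(T)}$ suffices for almost every trajectory of an ergodic measure whose support contains an identifiable point, and $n/T^2\to\infty$ suffices on a hyperbolic set of identifiable points. The last condition is sharp. For identifiable models attracted to a stable hyperbolic limit cycle that is not algebraic, such as the van der Pol equation, and for nondegenerate errors, every fixed order leaves a gap with probability tending to one when $n/T\to\infty$ and $n/T^2\to0$.

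## 1 Introduction

A rapidly convergent iteration does not reveal whether the point it has found is the least squares estimate. This matters in ODE estimation, where local minima are common and good starting values for parameters and unobserved states are often lacking. The local and global questions are connected through the Lagrange multipliers.

Consider the problem of minimizing $\Phi(x)$ subject to $c(x)=0$, with Lagrangian $\mathcal L=\Phi+\lambda^Tc$. Then
$$\nabla^2_{xx}\mathcal L=A+B,\qquad A=\nabla^2\Phi,\qquad B=\sum_i\lambda_i\nabla^2c_i .$$
The Bock iteration [5] omits $B$ from Newton's method. Osborne [17] expressed its local rate through the size of $B$ relative to $A$ on the tangent space of the constraints. He also argued that the multipliers of the ODE estimation problem are $O(\sigma n^{-1/2})$, for $n$ observations on a fixed interval with normal errors of standard deviation $\sigma$.

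If $\Phi$ and $c$ are quadratic and $A$ is positive definite, small multipliers give more. They make $\mathcal L$ convex, so a stationary point is a global minimizer and the Lagrangian dual finds it. Cifuentes, Agarwal, Parrilo and Thomas [6] developed this mechanism into a theory of exactness for a fixed problem under sufficiently small noise. In ODE estimation the noise is not small and the number of constraints is unbounded. Also $A$ is singular, because parameters and unobserved states do not enter the objective.

Stronger relaxations are supplied by the sparse moment hierarchy of Waki, Kim, Kojima and Muramatsu [20] and Lasserre [13]. Nie [14] proved finite convergence of the dense hierarchy under standard optimality conditions, and Nie, Qu, Tang and Zhang [15] characterized tightness of the sparse one. The order needed in these results depends on the instance, and so here on $n$ and on the data. Tightness at low order has been seen numerically in trajectory optimization [12]. Exactness at large noise is known in some other statistical problems, notably angular synchronization [3]. For ODE estimation itself, moment methods have given outer approximations to sets of consistent parameters [19], and global minima have been sought by branch and bound [8]. Smoothing followed by a Newton step gives an asymptotically efficient estimator [7], but no certificate of optimality.

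Two results are proved here, both for polynomial vector fields and a compact set of admissible states and parameters.

1. Identifiability implies that one fixed order of the sparse hierarchy is exact in large samples, at any noise level (Theorem 9). The order does not depend on the sample size or the length $T$ of the record. On a hyperbolic set of identifiable points the failure probability is $O(T^4/n^2)$.
2. For identifiable models with an attracting hyperbolic limit cycle that is not algebraic, and nondegenerate errors, every fixed order fails with probability tending to one when $T\ll n\ll T^2$ (Theorem 14). For these models the transition is therefore at $n\asymp T^2$.

Section 2 defines the relaxation and gives a criterion for exactness. It asks for small multipliers and for an observability inequality with a sum of squares proof. Section 3 supplies both, and Section 4 combines them. Section 5 proves the converse by showing that exactness forces the multipliers to be bounded on average, which is impossible on a long record. An estimate from linear systems theory is deferred to the Appendix.

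## 2 Introducing the relaxation

The problem is taken in the smoothing form of [17]. Thus $x=(u,\beta)\in\mathbb R^m$ contains the state $u$ and the parameters $\beta$, and
$$\frac{dx}{dt}=f(x),\qquad f=(f^u,0).$$
The superscript $u$ denotes the state part of a vector. The field $f$ is polynomial of degree at most $r$, where $r\ge2$, and its flow is $\phi_t$. The admissible set is
$$X=\{x:\ g_1(x)\ge0,\dots,g_l(x)\ge0\},\qquad g_1=R^2-|x|^2,$$
with polynomial $g_j$. Data $y_i$ are given at $t_i=(i-1)h$, $i=1,\dots,n$, where $h=T/(n-1)$ and $T\ge1$. With observation matrix $\mathcal O$, the problem is to minimize
$$\Phi=h\sum_{i=1}^n\ell_i(x_i),\qquad \ell_i(x_i)=\tfrac12|y_i-\mathcal Ox_i|^2, \tag{1}$$
subject to $x_1,\dots,x_n\in X$ and
$$c_i=x_{i+1}-x_i-\tfrac h2\big(f(x_i)+f(x_{i+1})\big)=0,\qquad i<n. \tag{2}$$
The Lagrangian is $\mathcal L=\Phi+\sum\lambda_i^Tc_i$. Put
$$\langle v,w\rangle=h\sum_iv_i^Tw_i,\qquad \|v\|^2=\langle v,v\rangle,\qquad |\lambda|_*=\max_i|\lambda_i^u| .$$
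Positive constants $C,c$ may change from line to line. They never depend on $n$, $T$ or the data.

Fix an order $d$ with $2d\ge r$. Let $\mathcal Q_d^{(i)}$ consist of the polynomials
$$s_0+\sum_j\big(s_jg_j(x_i)+s_j'g_j(x_{i+1}))+q^Tc_i .$$
Here all factors depend only on $(x_i,x_{i+1})$, the $s_j,s'_j$ are sums of squares, and every product has degree at most $2d$. Set $\mathcal Q_d=\sum_i\mathcal Q_d^{(i)}$, and write $p\preceq p'$ when $p'-p\in\mathcal Q_d$. This implies $p\le p'$ at all feasible points. Write $p\equiv p'$ when $p-p'=q^Tc_i$. If $p$, $p'$ and the terms of $q^Tc_i$ are polynomials of degree at most $d$ in $(x_i,x_{i+1})$, then $p^2\preceq p'^2$.

The *relaxation of order $d$* is
$$\gamma_d=\inf\{\mathsf L(\Phi):\ \mathsf L(1)=1,\ \mathsf L\ge0\text{ on }\mathcal Q_d\}. \tag{3}$$
The unknown $\mathsf L$ is a linear functional on the span of the monomials of degree at most $2d$ in consecutive pairs $(x_i,x_{i+1})$. This is a semidefinite program with $O(n)$ blocks, each of order at most $\binom{2m+d}{d}$. It will be called *exact* if (1), (2) has a unique minimizer $\hat x$ and the only solution of (3) is evaluation at $\hat x$. In that case $\gamma_d=\min\Phi$ and $\hat x_i=\mathsf L(x_i)$.

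Two algebraic facts are needed. The second is a special case of a result in [1].

**Lemma 1** *Let $|\bar x_i|,|\bar x_{i+1}|\le R$. Let $e$ denote either $x_i-\bar x_i$ or the pair $(x_i-\bar x_i,\,x_{i+1}-\bar x_{i+1})$. Suppose the polynomial $p(e)$ has coefficients of modulus at most $1$, and all its terms have degree between $2j$ and $2d$. Then $\pm p\preceq C|e|^{2j}$.*

**Proof.** The identity
$$4R^2-|x-\bar x|^2=2(R^2-|x|^2)+2(R^2-|\bar x|^2)+|x+\bar x|^2$$
gives $\epsilon^2q^2\preceq4R^2q^2$ for each coordinate $\epsilon$ of $e$ and each $q(e)$ of degree less than $d$. Hence
$$q'^2\preceq Cq^2\quad\text{if the monomial }q\text{ divides the monomial }q'\text{ and }\deg q'\le d. \tag{4}$$
Each monomial of $p$ is a product $q_1q_2$ of monomials with degrees between $j$ and $d$. Now use $\pm2q_1q_2\preceq q_1^2+q_2^2$, then (4), then $q^2\preceq|e|^{2j}$ for monomials $q$ of degree $j$. ■

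**Lemma 2** *A nonnegative quadratic form in vectors $U_0,\dots,U_k$ with block tridiagonal matrix is a sum of squares of linear forms, each involving only two consecutive $U_i$.*

**Proof.** Let the terms containing $U_0$ be $U_0^TAU_0+2U_0^TBU_1$. Nonnegativity implies that $A$ is positive semidefinite and that its range contains that of $B$. Subtract $|A^{1/2}(U_0+A^+BU_1)|^2$. What remains is the minimum of the form over $U_0$, so it is a nonnegative block tridiagonal form in $U_1,\dots,U_k$. Continue by induction. ■

**Theorem 3** *There is $c_0>0$, depending only on $f,R,d$, with the following property. Let $\hat x$ be feasible, let $\nabla_x\mathcal L(\hat x,\lambda)=0$, and put $e=x-\hat x$. If, for some $K>0$,*
$$\|e\|^2\preceq K\|\mathcal Oe\|^2\qquad\text{and}\qquad K|\lambda|_*\le c_0, \tag{5}$$
*then $\Phi-\Phi(\hat x)\succeq\|e\|^2/(4K)$, and the relaxation is exact at order $d$ and at all higher orders.*

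**Proof.** Set $\lambda_0=\lambda_n=0$. Since $\mathcal L$ is stationary at $\hat x$,
$$\mathcal L(x,\lambda)-\Phi(\hat x)=\tfrac12\|\mathcal Oe\|^2-\frac h2\sum_i(\lambda_{i-1}+\lambda_i)^T\big(f(x_i)-f(\hat x_i)-f'(\hat x_i)e_i\big).$$
Only the state parts of the multipliers contribute. As $\Phi-\mathcal L\in\mathcal Q_d$, Lemma 1 gives
$$\Phi-\Phi(\hat x)\succeq\Big(\frac1{2K}-C|\lambda|_*\Big)\|e\|^2 .$$
This proves the first assertion, and shows that $\hat x$ is the unique minimizer.

Evaluation at $\hat x$ is feasible in (3). So $\gamma_d=\Phi(\hat x)$, and every optimal $\mathsf L$ has $\mathsf L(|e_i|^2)=0$ for all $i$. By Lemma 1, $\mathsf L$ annihilates all monomials in $e$ of degree at least two. It annihilates each coordinate $\epsilon$ as well, because $\mathsf L((\epsilon+t)^2)\ge0$ for all real $t$. The same reasoning applies at higher orders. ■

**Remark 4** *The product $K|\lambda|_*$ also bounds the local rate of the Bock iteration. If $h$ is small and the $\hat x_i$ are interior to $X$, the first part of (5) gives $\|v\|^2\le K\|\mathcal Ov\|^2$ on the tangent space of the constraints. The spectral radius in [17, Corollary 4] is then at most $CK|\lambda|_*$.*

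## 3 The ODE estimation problem

Let $\mathcal Dp=\nabla p^Tf$ denote differentiation along the flow, and put $H_j=\mathcal D^j(\mathcal Ox)$. A point $z\in X$ is called *identifiable* if:

1. the only $x\in X$ with $H_j(x)=H_j(z)$ for all $j\ge0$ is $z$;
2. the only $v$ with $H_j'(z)v=0$ for all $j\ge0$ is $0$.

Solutions are analytic in $t$, so the first condition says that no other admissible point produces the same noiseless output near $t=0$. The second says the same for the variational equation. It is the rank condition of Hermann and Krener [11].

Fix compact sets $\Lambda\subset\Omega\subset\operatorname{int}X$, with every point of $\Lambda$ identifiable. The true solution $x^*(t)$, $0\le t\le T$, is assumed to lie in $\Omega$ and to meet $\Lambda$. Put $x_i^*=x^*(t_i)$ and
$$\rho=\max_{0\le t\le T}\operatorname{dist}\big(t,\{s\in[0,T]:x^*(s)\in\Lambda\}\big).$$
The data are
$$y_i=\mathcal Ox_i^*+\varepsilon_i,\qquad \varepsilon_i\text{ independent},\quad \mathbb E\varepsilon_i=0,\quad \mathbb E|\varepsilon_i|^4\le\sigma^4. \tag{6}$$
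In this section and in Theorem 9, constants depend only on $f,\mathcal O,X,\Omega,\Lambda$.

The first condition in (5) is obtained from a certificate at a single time point. Putinar's theorem [18] will be used: since $g_1=R^2-|x|^2$, every polynomial strictly positive on $X$ has the form $s_0+\sum s_jg_j$ with sums of squares $s_j$.

**Lemma 5** *There are $N$, $d_0$ and $\eta_0>0$ such that, with $H=(H_0,\dots,H_{N-1})$,*
$$|x-w|^2\preceq C|H(x)-H(w)|^2$$
*at order $d_0$, for every $w\in X$ within distance $\eta_0$ of $\Lambda$. Here $x$ stands for any one of the $x_i$.*

**Proof.** Increasing $N$ only adds squares on the right. By compactness it is therefore enough to treat $w$ near one point $z\in\Lambda$. By the Hilbert basis theorem, finitely many $H_j$ suffice in the definition of identifiability of $z$. Choose $N$ accordingly.

Put $e=x-w$, $s=|e|^2$ and $q=|H(x)-H(w)|^2$. Write $H(x)-H(w)=H'(w)e+p(e)$, where $p$ has no terms of degree less than two. Since $H'(z)$ is injective, Lemma 1 gives constants $\alpha,C_1>0$ such that, for $w$ near $z$,
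$$q\succeq\tfrac12|H'(w)e|^2-|p|^2\succeq2\alpha s-C_1s^2 .$$
When $w=z$, $q$ is positive on $X\setminus\{z\}$. So $\alpha-C_1s+Mq\ge\alpha/2$ on $X$ for large $M$. Putinar's theorem gives $\alpha-C_1s+Mq\succeq\alpha/4$ at some order. By Lemma 1 with $j=0$, the relation $\alpha-C_1s+Mq\succeq0$ holds at that order for all $w$ near $z$.

Multiply this relation by the sum of squares $s$, and multiply $s\preceq4R^2$ by the sum of squares $q$. At a fixed higher order,
$$q\succeq2\alpha s-C_1s^2\succeq\alpha s-Msq\succeq\alpha s-4R^2Mq .$$
Rearranging gives the result. ■

The next step replaces the derivatives of the output by its sampled values. The essential point is that the degree does not grow as the grid is refined.

**Theorem 6** *There are an order $d_*$ and $\eta>0$ with the following property. If $h\le\eta$, and $\bar x$ is feasible with $\max_i|\bar x_i-x_i^*|\le\eta$, then at order $d_*$*
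$$\|x-\bar x\|^2\preceq K\|\mathcal O(x-\bar x)\|^2,\qquad K=Ce^{C\rho}\ge1. \tag{7}$$
*One may take $d_*=\max\{d_0,\,1+N(r-1)\}$. If $\mathcal Ox=u$ and $f^u=f_0(u)+S(u)\beta$, one may take $d_*=r$.*

**Proof.** Put $e=x-\bar x$. Call a polynomial in $(e_i,e_{i+1})$ *tame* if it has no constant term, degree at most $d_*$, and coefficients at most $C$ in modulus. By Lemma 1 its square is $\preceq C(|e_i|^2+|e_{i+1}|^2)$.

*Propagation.* By (2), $e_{i+1}-e_i\equiv hp$ with $p$ tame. So $|e_{i+1}|^2-|e_i|^2\equiv hp^T(e_i+e_{i+1})$, and Lemma 1 gives
$$\pm\big(|e_{i+1}|^2-|e_i|^2\big)\preceq Ch\big(|e_i|^2+|e_{i+1}|^2\big).$$
For small $h$, iteration yields
$$|e_j|^2\preceq e^{C|t_j-t_i|}|e_i|^2\quad\text{for all }i,j. \tag{8}$$

*One window.* Let $\tau\le1/2$ be a small constant, fixed below, and let $h/\tau$ be small. Put $k=\lceil\tau/h\rceil$. Consider $k+1$ consecutive grid points, relabelled $0,\dots,k$, whose span contains a time at which $x^*\in\Lambda$. For small $\tau$ and $\eta$, the corresponding $\bar x_i$ are within $\eta_0$ of $\Lambda$. The claim is that
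$$\sum_{i=0}^k|e_i|^2\preceq C\sum_{i=0}^k|\mathcal Oe_i|^2. \tag{9}$$

For arbitrary vectors $U_i=(U_{0,i},\dots,U_{N-1,i})$ set $U_{N,i}=0$ and
$$\Delta_{j,i}=(U_{j,i+1}-U_{j,i})/h-U_{j+1,i},\qquad 0\le j<N.$$
Apply Lemma 17 of the Appendix to a chain of $N$ integrators observed through its first member, with step $h/\tau$ and variables $\tau^jU_{j,i}$. This gives
$$\tau^{N-1}\max_i|U_i|\le\frac Ck\sum_{i<k}\Big(|U_{0,i}|+\sum_{j<N}\tau^{j+1}|\Delta_{j,i}|\Big).$$
By the Cauchy–Schwarz inequality,
$$\sum_{i\le k}|U_i|^2\le C_\tau\sum_{i<k}\Big(|U_{0,i}|^2+\sum_{j<N-1}|\Delta_{j,i}|^2\Big)+C\tau^2\sum_{i<k}|\Delta_{N-1,i}|^2, \tag{10}$$
where only $C_\tau$ depends on $\tau$. The difference of the two sides is a block tridiagonal form. By Lemma 2, (10) holds with $\preceq$ after the substitution $U_{j,i}=H_j(x_i)-H_j(\bar x_i)$.

Any polynomial $p$ satisfies $p(x')-p(x)=q(x,x')^T(x'-x)$, with $\deg q<\deg p$ and $q(x,x)=\nabla p(x)$. Using (2),
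$$p(x_{i+1})-p(x_i)\equiv hp^{(1)}(x_i,x_{i+1}),\qquad p^{(1)}(x,x)=\mathcal Dp(x).$$
Treating $p^{(1)}(x,x')-p^{(1)}(x,x)$ in the same way gives
$$p(x_{i+1})-p(x_i)-h\mathcal Dp(x_i)\equiv h^2p^{(2)}(x_i,x_{i+1}).$$
The polynomials $p^{(1)},p^{(2)}$ do not depend on $h$, and each step raises the degree by at most $r-1$. Both relations are equalities at $\bar x$, and $\deg H_j\le1+j(r-1)$. It follows that $\Delta_{N-1,i}$ is congruent to a tame polynomial, and that $\Delta_{j,i}$ is congruent to $h$ times a tame polynomial for $j<N-1$.

Lemma 5 and (10) now give
$$\sum|e_i|^2\preceq C_\tau\sum|\mathcal Oe_i|^2+(C_\tau h^2+C\tau^2)\sum|e_i|^2 .$$
Choose $\tau$, and then $\eta$, to make the last coefficient at most $1/2$. This proves (9).

*The whole record.* Every $t_j$ lies within $\rho$ of such a window. So (8) and (9) give
$$|e_j|^2\preceq Ce^{C\rho}\,h\sum_{|t_i-t_j|\le\rho+1}|\mathcal Oe_i|^2 .$$
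Multiplying by $h$ and summing over $j$ proves (7).

*Full observation of the state.* Only (9) has to be proved again, at order $r$. Write $e_i=(v_i,b_i)$, $S_i=S(\bar u_i)$, $\chi_i=\sin(\pi i/k)$ and
$$\Delta_i=(v_{i+1}-v_i)/h-\tfrac12(S_ib_i+S_{i+1}b_{i+1}).$$
If $S(u(t))b$ vanished on an interval of the solution through a point of $\Lambda$, then by analyticity $(0,b)$ would solve the variational equation with zero output. Hence $b=0$. By compactness, $h\sum\chi_iS_i^TS_i$ is therefore uniformly positive definite for small $\eta$.

Multiply $\Delta_i$ by $h\chi_iS_i^T$ and sum by parts, using $|S_{i+1}-S_i|\le Ch$. For arbitrary $v_i,b_i$ this yields
$$\sum|b_i|^2\le C\sum\big(|v_i|^2+|\Delta_i|^2+h^{-2}|b_{i+1}-b_i|^2\big).$$
By Lemma 2 this holds with $\preceq$. Now $b_{i+1}\equiv b_i$. Also $\Delta_i$ is congruent to a polynomial of degree at most $r$, with bounded coefficients, in which every monomial contains a coordinate of $v_i$ or $v_{i+1}$. By (4), $|\Delta_i|^2\preceq C(|v_i|^2+|v_{i+1}|^2)$, and (9) follows. ■

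The multipliers are estimated through the conditioning of the variational equation as a boundary value problem. Let $Y(t)$ be a fundamental matrix of $dv/dt=\partial_uf^u(x^*(t))v$. Choose a projection $P$ and $\kappa\ge1$ such that, on $[0,T]$,
$$|Y(t)PY(s)^{-1}|\le\kappa\quad(s\le t),\qquad |Y(t)(I-P)Y(s)^{-1}|\le\kappa\quad(t\le s). \tag{11}$$
This is a dichotomy in the sense of [2]. Such a $\kappa$ always exists, and it can be moderate when the initial value problem is very unstable.

Put $M_i=\phi_h'(x_i^*)$ and $Y_i=Y(t_i)$. Identify state vectors with vectors in $\mathbb R^m$ whose parameter part is zero. For state vectors $z_1,\dots,z_{n-1}$ put $|z|_1=\sum|z_i|$ and
$$(Gz)_j=\sum_{i<j}Y_jPY_{i+1}^{-1}z_i-\sum_{i\ge j}Y_j(I-P)Y_{i+1}^{-1}z_i .$$
Then
$$(Gz)_{j+1}-M_j(Gz)_j=z_j,\qquad \max_j|(Gz)_j|\le\kappa|z|_1,\qquad \|Gz\|\le\kappa\sqrt{2T}\,|z|_1. \tag{12}$$
Let $\mathcal V$ be the $m$-dimensional space of solutions of $v_{i+1}=M_iv_i$, and put $\xi_i=\mathcal O^T\varepsilon_i$. The noise enters through
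$$a=\max_{v\in\mathcal V,\ \|v\|=1}\langle\xi,v\rangle,\qquad b=\max_{|z|_1=1}\langle\xi,Gz\rangle,\qquad \zeta=b+\kappa\sqrt T\,(a+\sqrt h).$$

**Lemma 7** $\quad\mathbb E\zeta^4\le C(1+\sigma)^4\kappa^8(hT)^2$.

**Proof.** Write $\|Z\|_4=(\mathbb E|Z|^4)^{1/4}$. Expanding the fourth power shows that independent centred vectors satisfy $\|\sum Z_j\|_4^4\le3(\sum\|Z_j\|_4^2)^2$. Applied to an orthonormal basis of $\mathcal V$, this gives $\|a\|_4\le C\sigma\sqrt h$.

Next,
$$b=\max_i\Big|\,h\sum_{j>i}(Y_jPY_{i+1}^{-1})^T\xi_j^u-h\sum_{j\le i}\big(Y_j(I-P)Y_{i+1}^{-1}\big)^T\xi_j^u\Big| .$$
Split $\{i+1,\dots,n\}$ into dyadic intervals, at most two of each length. On an interval $I$ with first index $s$,
$$Y_jPY_{i+1}^{-1}=(Y_jPY_s^{-1})(Y_sPY_{i+1}^{-1}).$$
So $I$ contributes at most $\kappa|Z_I|$, where $Z_I=h\sum_{j\in I}(Y_jPY_s^{-1})^T\xi_j^u$ does not depend on $i$. There are at most $n2^{-k}$ intervals of length $2^k$, and hence
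$$\Big\|\max_{|I|=2^k}|Z_I|\Big\|_4\le(n2^{-k})^{1/4}\,C\sigma\kappa h\,2^{k/2}.$$
The sum over $2^k\le n$ is at most $C\sigma\kappa h\sqrt n$. The sum over $j\le i$ is treated in the same way, using the last index of each interval. Thus $\|b\|_4\le C\sigma\kappa^2\sqrt{hT}$. ■

**Theorem 8** *Let $K$ be as in (7). There is $c>0$ such that the following hold whenever $K^2\zeta\le c$. Every feasible $x$ satisfies*
$$\Phi(x)-\Phi(x^*)\ge\frac{\|x-x^*\|^2}{CK}-CK(a^2+h). \tag{13}$$
*The problem is feasible, and every global minimizer $\hat x$ is a stationary point of $\mathcal L$ with*
$$\max_i|\hat x_i-x_i^*|+|\lambda|_*\le CK\zeta. \tag{14}$$

**Proof.** Since $h\le\kappa^2hT\le\zeta^2$, both $h$ and $\kappa^2hT$ may be taken as small as required. On the ball $|x|\le R$, (2) then has the form $x_{i+1}=F(x_i)$, where $F-\phi_h$ and its first derivative are $O(h^3)$. With $e=x-x^*$ it becomes
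$$e_{i+1}-M_ie_i=E_i(e_i),\qquad E_i(e_i)=F(x_i^*+e_i)-x^*_{i+1}-M_ie_i .$$
Here $E_i$ takes values in the state vectors. As $\phi_h''=O(h)$,
$$|E_i(e_i)|\le Ch(|e_i|^2+h^2),\qquad |E_i'(e_i)|\le Ch(|e_i|+h^2). \tag{15}$$
In particular $|e_{i+1}-e_i|\le Ch(|e_i|+h^2)$. Gronwall's inequality on unit intervals gives, for feasible $x$,
$$\max_i|e_i|\le C(\|e\|+h^2). \tag{16}$$

*A feasible point.* If $\max|e_i|\le h$, then $\max_j|(GE(e))_j|\le C\kappa Th^2\le h$. Brouwer's theorem gives a fixed point $\tilde e=GE(\tilde e)$ in this set. Then $\tilde x=x^*+\tilde e$ is feasible, and $\|\tilde e\|^2\le2Th^2\le2h$.

*The objective.* Let $x=x^*+e$ be any feasible point. Theorem 6 with $\bar x=\tilde x$ gives
$$\|e\|^2\le CK(\|\mathcal Oe\|^2+h).$$
Also $e-GE(e)\in\mathcal V$ and $|E(e)|_1\le C(\|e\|^2+h)$. By (12),
$$|\langle\xi,e\rangle|\le a\|e\|+(a\kappa\sqrt{2T}+b)|E(e)|_1\le a\|e\|+C\zeta(\|e\|^2+h).$$
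Insert these bounds in
$$\Phi(x)-\Phi(x^*)=\tfrac12\|\mathcal Oe\|^2-\langle\xi,e\rangle .$$
Since $K\zeta$ is small, (13) follows. The same identity gives $\Phi(\tilde x)-\Phi(x^*)\le C(a^2+h)$. Hence any minimizer $\hat x=x^*+\hat e$ has $\|\hat e\|\le CK(a+\sqrt h)$, so that
$$\kappa\sqrt T\,\|\hat e\|\le CK\zeta. \tag{17}$$
With (16) this bounds the first term of (14), and it places every $\hat x_i$ in the interior of $X$.

*The multipliers.* The Jacobian of (2) has full row rank, so multipliers exist. Put $\nu_i=(I-\frac h2f'(\hat x_{i+1}))^T\lambda_i$. Then $\nu_i^u=(I+O(h))\lambda_i^u$. Stationarity says that, for all $v$,
$$\sum_i\nu_i^T\big(v_{i+1}-F'(\hat x_i)v_i\big)=\langle\xi-\mathcal O^T\mathcal O\hat e,\,v\rangle .$$
Take $v=Gz$ with $|z|_1=1$. The bracket on the left equals $z_i-E_i'(\hat e_i)v_i$, which is a state vector. Maximizing over $z$ and using (12) and (15) gives
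$$|\nu|_*\le b+C\kappa\sqrt T\|\hat e\|+C\kappa\big(\sqrt T\|\hat e\|+Th^2\big)|\nu|_* .$$
By (17) the last coefficient is at most $1/2$, and (14) follows. ■

## 4 The relaxation in large samples

Both parts of (5) are now available. In the following theorem the order depends on the model alone. The noise level and the dynamics affect only the number of observations required.

**Theorem 9** *Let $f$ be polynomial. Let $\Lambda\subset\Omega\subset\operatorname{int}X$ be compact, with every point of $\Lambda$ identifiable. There are $d_*$ and $C$, depending only on $f,\mathcal O,X,\Omega,\Lambda$, with the following property. For every $T\ge1$ and $n\ge2$, every true solution in $\Omega$ that meets $\Lambda$, and all errors satisfying (6), the relaxation is exact at all orders $d\ge d_*$, except on an event of probability at most*
$$C(1+\sigma)^4\,\kappa^8e^{C\rho}\,\frac{T^4}{n^2}. \tag{18}$$

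**Proof.** Suppose $K^2\zeta\le c$, with $c$ small, and let $\hat x$ be a minimizer. By (14), Theorem 6 applies with $\bar x=\hat x$, and $K|\lambda|_*\le CK^2\zeta\le c_0$. Theorem 3 gives exactness. By Markov's inequality and Lemma 7, the probability that $K^2\zeta>c$ is at most $CK^8(1+\sigma)^4\kappa^8(hT)^2$. This is bounded by (18). ■

**Corollary 10** *Let $f$ be polynomial and let (6) hold with $\sigma$ fixed. In each of the following cases there is an order, independent of $n$, $T$ and $\sigma$, for which the stated bound holds.*

1. *$T$ is fixed, $x^*$ lies in $\operatorname{int}X$, and $x^*(0)$ is identifiable. Then exactness fails with probability $O(n^{-2})$. Almost surely it holds for all large $n$.*
2. *$x^*$ lies in a compact set in $\operatorname{int}X$ that is hyperbolic for the state equation, contains no equilibria, and consists of identifiable points. Then exactness fails with probability $O(T^4/n^2)$.*
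3. *$\mu$ is an ergodic invariant probability measure with compact support in $\operatorname{int}X$, and the support contains an identifiable point. Then, for $\mu$-almost every $x^*(0)$, exactness fails with probability at most $e^{o(T)}/n^2$ as $T\to\infty$.*

**Proof.** In the first case take $\Lambda=\{x^*(0)\}$ and apply the Borel–Cantelli lemma.

In the second take $\Lambda=\Omega$ to be the hyperbolic set, so $\rho=0$. Let $P$ project onto the sum of the stable and flow directions, along the unstable directions. Then (11) holds with $\kappa$ independent of $T$.

In the third case take $\Omega=\operatorname{supp}\mu$. Lemma 5 shows that identifiability is an open condition in $\operatorname{int}X$, so $\Lambda$ can be chosen with $\mu(\Lambda)>0$. By Birkhoff's theorem the time spent in $\Lambda$ up to time $t$ is $\mu(\Lambda)t+o(t)$. Hence $\rho=o(T)$.

By Oseledets' theorem almost every trajectory is Lyapunov regular [4]. Thus there are complementary projections $P_j$ and exponents $\alpha_j$ with
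$$|Y(t)P_j|\le e^{\alpha_jt+o(t)},\qquad |P_jY(t)^{-1}|\le e^{-\alpha_jt+o(t)} .$$
It follows that $|Y(t)P_jY(s)^{-1}|\le e^{\alpha_j(t-s)+o(T)}$, uniformly for $s,t\in[0,T]$. The choice $P=\sum_{\alpha_j\le0}P_j$ gives $\kappa=e^{o(T)}$. ■

**Example 11** *Consider the Lorenz equations with the state observed and all three parameters unknown. Here $r=2$ and $S(u)=\operatorname{diag}(u_2-u_1,\ u_1,\ -u_3)$. Every point at which this matrix is nonsingular is identifiable. By Theorem 6, the first and third cases of Corollary 10 hold with the relaxation of order two.*

## 5 The relaxation for long records

The factor $T^2/n$ in (18) comes from the flow direction, in which the multipliers perform a random walk of size $\sigma\sqrt{hT}$. It might be hoped that a higher order could absorb this. For a large class of oscillators no fixed order can.

The following assumptions are made throughout this section.

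1. $X=U\times\mathcal B$, where $\mathcal B$ is a box. For each $\beta\in\mathcal B$ the state equation has a periodic orbit $\Gamma_\beta\subset\operatorname{int}U$ that attracts every point of $U$. Its nontrivial Floquet multipliers lie inside the unit circle.
2. For each $\beta\in\mathcal B$, no nonzero polynomial in $u$ vanishes on $\Gamma_\beta$.
3. The true solution lies on $\Gamma_{\beta^*}\times\{\beta^*\}$ with $\beta^*\in\operatorname{int}\mathcal B$, and its points are identifiable.
4. The errors satisfy (6), and the eigenvalues of their covariance matrices are at least $\sigma_0^2>0$.

Constants may now depend on $d$, $\sigma$ and $\sigma_0$ as well.

The standard properties of the asymptotic phase will be used [9, 10]. There are a smooth function $\theta(x)\in\mathbb R/2\pi\mathbb Z$ on the basin of the cycles and a smooth frequency $\omega(\beta)>0$ with $\theta(\phi_tx)=\theta(x)+\omega(\beta)t$. Let $\Gamma(\vartheta,\beta)$ be the point of $\Gamma_\beta\times\{\beta\}$ with phase $\vartheta$. Then $\delta(x)=|x-\Gamma(\theta(x),\beta)|$ satisfies $\delta(\phi_tx)\le Ce^{-ct}\delta(x)$ on $X$.

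The trapezoidal rule has error $O(h^2)$ over a fixed time. Over a sufficiently long fixed time, therefore, $\delta$ is at least halved along a feasible sequence, up to an error $O(h^2)$. Iterating,
$$\delta(x_i)\le C\big(e^{-ct_i}\delta(x_1)+h^2\big). \tag{19}$$
The same induction shows that, for small $h$, the trapezoidal sequence started at $x^*(0)$ is feasible.

The first lemma is a converse to Theorem 3. It holds for arbitrary data.

**Lemma 12** *Fix $d$, let $h$ be small and let $T\ge2$. Suppose $\gamma_d=\min\Phi$, and let $\hat x$ be a minimizer. Then there are state vectors $p_i$ with*
$$\sum_i|p_i|\le C\sum_i(1+|y_i|^2) \tag{20}$$
*which satisfy, for $t_i\ge1/h$ and $i<n$, the adjoint recurrence*
$$\partial_uF^u(\hat x_i)^Tp_{i+1}-p_i=h\big(\mathcal O^T(y_i-\mathcal O\hat x_i)\big)^u. \tag{21}$$

**Proof.** *Splitting the certificate.* Let $-1\le\gamma<\gamma_d$. Then $\Phi-\gamma\in\mathcal Q_d$. Otherwise a nonzero functional $\mathsf L$, nonnegative on $\mathcal Q_d$, would have $\mathsf L(\Phi-\gamma)\le0$. Lemma 1 with $j=0$ forces $\mathsf L(1)>0$, and this contradicts $\gamma<\gamma_d$.

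Write $\Phi-\gamma=\sum Q_i$ with $Q_i\in\mathcal Q_d^{(i)}$. In the manner of [15, Lemma 2.1], put
$$V_j=\gamma+\sum_{i<j}(Q_i-h\ell_i)=\sum_{i\ge j}h\ell_i-\sum_{i\ge j}Q_i .$$
The first expression involves only $x_1,\dots,x_j$ and the second only $x_j,\dots,x_n$. So $V_j$ is a polynomial in $x_j$, of degree at most $2d$, and
$$V_1=\gamma,\qquad V_n=h\ell_n,\qquad V_{i+1}-V_i+h\ell_i=Q_i .$$
Fix $\beta=\hat\beta$, suppress it from the notation, and put $W_i(u)=V_i(u,\hat\beta)$. On a fixed neighbourhood of $\Gamma_\beta$,
$$s_i(u):=W_{i+1}(F^u(u))-W_i(u)+h\ell_i(u)\ge0. \tag{22}$$

*Averaging over the cycle.* Let $\mu$ be the invariant probability measure on $\Gamma_\beta$. By assumption 2 and compactness of $\mathcal B$, the norm $\|q\|_\mu=\int|q|\,d\mu$ is uniformly equivalent to the coefficient norm on polynomials of degree at most $2d+r$. Let $[W]$ denote the coefficient norm of the nonconstant part of $W$, and set
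$$q_i=W_{i+1}-W_i+h\mathcal DW_{i+1}.$$
By (22) and Taylor's theorem, $q_i\ge-h\ell_i-Ch^2[W_{i+1}]$ on $\Gamma_\beta$. Since $\int\mathcal DW\,d\mu=0$,
$$\sum_i\int q_i\,d\mu=h\int\ell_n\,d\mu-\gamma .$$
Now $|q|=q+2\max(-q,0)$, so
$$\sum_i\|q_i\|_\mu\le Ch\sum_i(1+|y_i|^2)+Ch^2\sum_i[W_i]. \tag{23}$$

*Recovering the $W_i$.* Work modulo constants. On polynomials of degree at most $2d$ write $\mathcal D=A+B$, where $A$ retains the terms of degree at most $2d$ and $B$ the others. The corresponding two parts of $q_i$ are $W_{i+1}-W_i+hAW_{i+1}$ and $hBW_{i+1}$.

The pair $(A,B)$ is observable. If it were not, $A$ would have a complex eigenvector in the kernel of $B$. This is a nonconstant complex polynomial $W$ with $\mathcal DW=\alpha W+\alpha'$ for some constants $\alpha,\alpha'$. If $\alpha=0$, periodicity makes $W$ constant on $\Gamma_\beta$, contrary to assumption 2. If $\alpha\ne0$, add a constant to make $\alpha'=0$. Then $W\circ\phi_t=e^{\alpha t}W$, and periodicity makes $|W|^2$ constant on $\Gamma_\beta$. By assumption 2 it is constant for all real $u$. So $W$ is bounded, and hence constant, again a contradiction.

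Apply Lemma 17 backwards in time, on windows of length between one and two that cover $[0,T]$ with bounded overlap. It gives $h\sum[W_i]\le C\sum\|q_i\|_\mu$. For small $h$, (23) then yields
$$\sum_i[W_i]\le C\sum_i(1+|y_i|^2).$$

*The limit.* Let $\gamma\uparrow\Phi(\hat x)$ along a sequence on which the nonconstant parts of the $W_i$ converge. The numbers $s_i(\hat u_i)$ are nonnegative with sum $\Phi(\hat x)-\gamma$, so they tend to zero. For $t_i\ge1/h$, (19) places $\hat u_i$ inside the neighbourhood where (22) holds. The limit of $s_i-s_i(\hat u_i)$ therefore has a local minimum at $\hat u_i$. Setting its gradient to zero gives (21), with $p_i=\lim\nabla W_i(\hat u_i)$. The bound on the $W_i$ gives (20). ■

The minimizer depends on the noise, so a union bound will be needed. The next lemma shows that few candidates have to be considered. Put $w=hT$.

**Lemma 13** *Let $h\to0$ and $w\to\infty$. There is a nonrandom family $\mathcal Z$ of sequences, with $\log|\mathcal Z|=o(w)$, such that with probability tending to one every minimizer satisfies*
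$$\max_{t_i\ge1/h}|\hat x_i-z_i|=o(h)\quad\text{for some }z\in\mathcal Z .$$
*On each of a succession of intervals of length $h^{-3/2}$, every $z\in\mathcal Z$ has the form $z_i=\Gamma(\vartheta+\omega't_i,\beta)$, with $\beta\in\mathcal B$ and $\omega'=\omega(\beta)+o(1)$.*

**Proof.** Along a feasible sequence let $\theta_i$ be $\theta(x_i)$, lifted to the real line. The local error expansion of the trapezoidal rule gives
$$\theta_{i+1}=\theta_i+h\omega(\beta)+h^3D(x_i)+O(h^4), \tag{24}$$
with $D$ smooth. Let $\bar D(\beta)$ be the mean of $D$ over the cycle, and let $\psi$ be a periodic solution of $\omega\,\partial_\vartheta\psi=D(\Gamma(\vartheta,\beta))-\bar D$. By (19), for $t_i\ge1/h$,
$$x_i=\Gamma(\theta_i,\beta)+O(h^2),\qquad \psi(\theta_{i+1})-\psi(\theta_i)=h(D(x_i)-\bar D)+O(h^2).$$
Summing (24) gives, for $1/h\le t_i\le t_j$,
$$\theta_j-\theta_i=(\omega+h^2\bar D)(t_j-t_i)+O\big(h^2+h^3(t_j-t_i)\big). \tag{25}$$
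On an interval of length $h^{-3/2}$ the phase is thus affine in time, up to $O(h^{3/2})$.

*The case $w\ge\log^2(1/h)$.* Round $\beta$, and the initial phase on each such interval, to accuracy $h^3$. Use the frequency $\omega+h^2\bar D$ of the rounded parameter. Every feasible sequence is approximated to within $O(h^{3/2})$, and
$$\log|\mathcal Z|\le C(1+h^{1/2}w)\log(1/h)=o(w).$$

*The case $w<\log^2(1/h)$.* Now one interval suffices, but the minimizer must first be located. Divide the observations into $O(w^3)$ consecutive records of length $T'\asymp1/(hw^2)$. On each of these $\rho=0$, and $\kappa\le C$ by Floquet theory. By Lemma 7, the hypothesis of Theorem 8 fails on a given record with probability $O(w^{-4})$. With probability tending to one it holds on all of them.

On each record one then has $a^2+h\le\zeta^2/T'\le Chw^2$. Summing (13) gives, for every feasible $x$,
$$\Phi(x)-\Phi(x^*)\ge c\|x-x^*\|^2-Chw^5 .$$
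Let $x^0$ be the trapezoidal sequence started at $x^*(0)$. By (19) and (24), $\max|x_i^0-x_i^*|\le Ch^2T$, so $\|x^0-x^*\|^2\le Chw^3$. The variance of $\langle\xi,x^0-x^*\rangle$ is $O(h^2w^3)$. Hence $\Phi(x^0)-\Phi(x^*)\le hw^5$ with probability tending to one, and then
$$\|\hat x-x^*\|^2\le Chw^5 .$$

By (16), $\max|\hat x_i-x_i^*|\to0$. The lifts can therefore be chosen so that $|\hat\theta_i-\theta_i^*|\le C|\hat x_i-x_i^*|$ for all $i$. The root mean square of $\hat x_i-x_i^*$ is at most $C(hw^5/T)^{1/2}=Chw^2$. In particular $|\hat\beta-\beta^*|\le Chw^2$.

By (25), $\hat\theta_i-\theta_i^*$ agrees on $[1/h,T]$ with an affine function, up to $O(h^{3/2})$. An affine function is bounded by a constant multiple of its root mean square, so its two end values are $O(hw^2)$. Round these values and $\hat\beta$ to accuracy $h/w$. The error is $o(h)$, and there are at most $w^C$ outcomes. ■

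**Theorem 14** *Let assumptions 1–4 of this section hold.*

1. *If $n/T^2\to\infty$, the relaxation of order $d_*$ is exact with probability tending to one.*
2. *If $n/T\to\infty$ and $n/T^2\to0$, then for every fixed order $d$,*
$$\mathbb P(\gamma_d<\min\Phi)\to1 .$$

**Proof.** The first part is the second case of Corollary 10. In the second part $h\to0$ and $w\to\infty$. By Chebyshev's inequality, $\sum(1+|y_i|^2)\le Cn$ with probability tending to one. Suppose that this bound and the conclusion of Lemma 13 hold, and that $\gamma_d=\min\Phi$.

Take the $p_i$ of Lemma 12, and put
$$J_i=p_i^Tf^u(\hat x_i),\qquad \Psi_i(z)=h\,(y_i-\mathcal Oz_i)^T\mathcal Of(z_i).$$
The flow satisfies $\phi_h'f=f\circ\phi_h$, so $F'f=f\circ F+O(h^3)$. Taking the inner product of (21) with $f^u(\hat x_i)$ gives
$$\Psi_i(\hat x)=J_{i+1}-J_i+O(h^3|p_{i+1}|). \tag{26}$$

Let $L$ be a large constant and put $k=\lceil L/h^2\rceil$. Divide $[1/h,T]$ into blocks of $k$ steps, discarding any remainder. The number of blocks is $M\sim w/L\to\infty$. For the block starting at index $i_s$ define
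$$Z_s(z)=\sum_{j=1}^{k-1}\sin(\pi j/k)\,\Psi_{i_s+j}(z).$$
Eventually $h^3\le1/k$ and $n/k\le2M$. Summation by parts in (26), together with (20), gives
$$\sum_s|Z_s(\hat x)|\le\frac Ck\sum_i|p_i|\le C_1M,$$
where $C_1$ does not depend on $L$. Replacing $\hat x$ by its approximation $z\in\mathcal Z$ changes the left side by at most $o(h)\cdot Ch\sum(1+|y_i|)=o(w)$. Thus some $z\in\mathcal Z$ satisfies
$$\sum_s|Z_s(z)|\le(C_1+1)M. \tag{27}$$

It remains to show that (27) is improbable. Identifiability implies that $\mathcal O$ does not annihilate all state vectors. If $\mathcal Of$ vanished on some $\Gamma_\beta$, that cycle would lie in a hyperplane, contrary to assumption 2. So the mean of $|\mathcal Of|^2$ over $\Gamma_\beta$ has a positive lower bound on $\mathcal B$.

Fix $z\in\mathcal Z$. The $Z_s(z)$ are independent. By the form of $z$ and assumption 4, each has variance at least $ch^2k\ge cL$. The centred third absolute moments of its summands add up to $O(h^3k)=o(1)$. The Berry–Esseen theorem gives, whatever the mean of $Z_s(z)$,
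$$\mathbb P\big(|Z_s(z)|\le2(C_1+1)\big)\le C/\sqrt L+o(1).$$
Choose $L$ so that this is eventually at most $1/100$.

Inequality (27) requires $|Z_s(z)|\le2(C_1+1)$ for at least half of the blocks. This has probability at most $2^M100^{-M/2}=5^{-M}$. Since $|\mathcal Z|=e^{o(M)}$, the probability that (27) holds for some $z$ tends to zero. ■

**Example 15** *Consider the van der Pol equation*
$$\frac{du_1}{dt}=u_2,\qquad \frac{du_2}{dt}=\beta(1-u_1^2)u_2-u_1,$$
*with only $u_1$ observed. Let $\mathcal B$ be a compact interval in $(0,\infty)$, and let $U$ be an annulus about the origin containing the limit cycles in its interior. Assumption 1 is classical, and assumption 2 is Odani's theorem [16] that the cycle lies on no algebraic curve. The output determines $u_1$, $u_2$ and $\beta(1-u_1^2)u_2$. The factor $(1-u_1^2)u_2$ vanishes on no arc of the cycle, so $\beta$ is determined. The same argument applies to the variational equation. Thus Theorem 14 applies to a true solution on the cycle with $\beta^*\in\operatorname{int}\mathcal B$, and the threshold for exactness is $n\asymp T^2$.*

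**Remark 16** *The second part of Theorem 14 concerns the hierarchy (3). It does not say that the estimate is hard to compute by other means, and it is not proved here for chaotic attractors. In Theorem 9 the constants are not evaluated, and under partial observation the order $d_*$ may be large. Neither needs to be known in order to verify a computed solution. If the first moments $\mathsf L(x_i)$ of a solution of (3) are feasible and their objective value is $\gamma_d$, they form a global minimizer.*

## 6 Appendix

A pair of matrices $(A,B)$ is *observable* if $Be^{tA}v=0$ for all $t$ implies $v=0$. Equivalently, no complex eigenvector of $A$ lies in the kernel of $B$.

**Lemma 17** *Let $(A,B)$ range over a compact set of observable pairs. There are $C$ and $h_0>0$ such that, if $h\le h_0$ and $1\le kh\le2$, then all vectors $v_0,\dots,v_k$ satisfy*
$$\max_{i\le k}|v_i|\le C\sum_{i<k}\big(h|Bv_i|+|v_{i+1}-v_i-hAv_i|\big).$$

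**Proof.** Put $\Sigma=\sum_{i<k}|v_{i+1}-v_i-hAv_i|$. Discrete variation of constants gives
$$|v_i-(I+hA)^iv_0|\le C\Sigma .$$
By observability, analyticity and compactness, $\int_0^1|Be^{tA}v_0|\,dt\ge2c|v_0|$. Comparison with a Riemann sum gives, for small $h$,
$$h\sum_{i<k}|B(I+hA)^iv_0|\ge c|v_0| .$$
Hence $c|v_0|\le h\sum_{i<k}|Bv_i|+C\Sigma$. The first estimate then bounds every $v_i$. ■
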